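# A SHORT PROOF THAT THE NORTHWEST CORNER RULE OPTIMIZES THE EXPECTED OVERLAP OF TWO SIMPLE RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that two samples of fixed sizes are to be drawn from two overlapping finite populations, each by simple random sampling without replacement (SRSWOR). Mach, Reiss and Şchiopu-Kratina showed that the Northwest Corner Rule (NWCR) yields joint selections that preserve both designs and maximize or minimize the expected overlap. They also showed that all maximizing selections give the overlap the same variance, and that among minimizing selections the NWCR gives it the smallest variance. We prove these results in full by a short, self-contained argument. It rests on one fact: the NWCR puts as much mass as possible in every northwest corner of its table. Maximization then takes one chain of inequalities, and minimization takes a count of the lattice points in a triangle. No Monge property, exchange argument or theorem from optimization is needed.

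## 1. INTRODUCTION

This article concerns the joint selection of two SRSWOR samples from a stratum that may have gained and lost units between two surveys. A large overlap is wanted when the aim is to measure change, and a small one when the aim is to spread the response burden. In both cases, each sample must keep its prescribed design.

Work on sample coordination goes back to Keyfitz (1951) and is reviewed by Ernst (1999). Raj (1956) and Causey, Cox and Ernst (1985) treated it as a transportation problem. For two SRSWOR designs, Mach, Reiss and Şchiopu-Kratina (2005), henceforth MRS, grouped the samples by their number of units common to both populations and solved the resulting small problem by the NWCR. Other versions of that work are Reiss, Şchiopu-Kratina and Mach (2003) and Mach, Reiss and Şchiopu-Kratina (2006).

The main results of MRS are their Theorems 1 and 2, on maximization and minimization. We keep their numbering and prove both for all population and sample sizes. The constructions and the theorems are theirs, and our contribution is the shorter proof.

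The ideas we use are classical. The extreme distributions with given marginals are due to Hoeffding (1940) and Fréchet (1951), and their connection with the NWCR is found in Hoffman (1963, 1985). Writing an expectation as a sum of quadrant probabilities also goes back to Hoeffding. General inequalities for supermodular functions were proved by Lorentz (1953), Cambanis, Simons and Stout (1976) and Tchen (1980). We assume none of these results. For overlaps, the quadrant probabilities that matter can be read off directly, so the general theory can be left out.

Section 2 proves the one property of the NWCR that we need. Sections 3 and 4 treat maximization and minimization, with a running example taken from MRS. Section 5 compares the argument with other proofs. The proofs do not depend on the examples or remarks.

## 2. THE TRANSPORTATION PROBLEM AND ITS CORNERS

Let $p_1,\dots,p_I$ and $q_1,\dots,q_J$ be probability distributions, with partial sums $P(i)=\sum_{k\le i}p_k$ and $Q(j)=\sum_{l\le j}q_l$. The transportation problem asks for a table with these row and column totals:

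$$\text{(TP)}\qquad x_{ij}\ge 0,\qquad \sum_j x_{ij}=p_i,\qquad \sum_i x_{ij}=q_j .$$

The NWCR fills the table row by row, from left to right, by setting

$$\text{(NWCR)}\qquad x_{ij}=\min\Big\{p_i-\sum_{l<j}x_{il},\ \ q_j-\sum_{k<i}x_{kj}\Big\}.$$

The *corner* $(i,j)$ consists of the cells that lie in the first $i$ rows and the first $j$ columns. It is empty if $i=0$ or $j=0$. The following fact is known (Hoffman (1985); Proposition 1 of MRS). We prove it by applying the usual feasibility argument for a greedy rule to each corner.

**Proposition 1:** The NWCR table solves (TP). It gives every corner $(i,j)$ the mass $\min\{P(i),Q(j)\}$, and no solution of (TP) gives that corner more.

**Proof:** The two quantities in (NWCR) are the unused parts of the row and column totals, and the rule takes the smaller from both. Hence no entry is negative, no total is exceeded, and *each cell uses up its row or its column*.

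Fix a corner $(i,j)$. It cannot contain both a row and a column that fall short of their totals within the corner, since the cell where they cross would have used up neither. So the mass of the corner is $P(i)$ or $Q(j)$. In any nonnegative table that exceeds no total, this mass is at most $\min\{P(i),Q(j)\}$. This proves both claims about corners.

In particular, the whole NWCR table has mass 1. As it exceeds no total, it meets them all. ■

## 3. MAXIMIZING THE EXPECTED OVERLAP

### 3.1 Notation and Construction

The first population is $\mathcal C\cup\mathcal D$, of size $N$, and the second is $\mathcal C\cup\mathcal B$, of size $N'$. The disjoint sets $\mathcal C$, $\mathcal D$ and $\mathcal B$ contain the common units, the deaths and the births, and $C=|\mathcal C|$. For a sample $s$ of $n$ units from the first population and a sample $s'$ of $n'$ units from the second, put

$$c=|s\cap\mathcal C|,\qquad c'=|s'\cap\mathcal C|,\qquad o=|s\cap s'| .$$

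A joint density $X$ on the pairs $(s,s')$ is *admissible* if both its marginals are uniform, that is, SRSWOR. We write $\Pr_X$, $E_X$ and $V_X$ for probability, expectation and variance under $X$.

Let $p(c)$ be the proportion of first samples with a given value of $c$, and define $q(c')$ likewise. These are hypergeometric distributions. A *block* is the set of all pairs with given attainable values of $c$ and $c'$. The block probabilities of any admissible density solve (TP) with totals $p$ and $q$.

The overlap $o$ is the size of the intersection of two subsets of $\mathcal C$, of sizes $c$ and $c'$. Therefore

$$\max\{0,\ c+c'-C\}\ \le\ o\ \le\ \min\{c,c'\}. \tag{1}$$

Both bounds are attained in every block. To see this, list the units of $\mathcal C$ and take the two subsets from opposite ends of the list, or from the same end.

**Construction for maximization (MRS).** Define $X_0$ in two steps.

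1. Order the rows by decreasing $c$ and the columns by decreasing $c'$, and assign the block probabilities by the NWCR.
2. Share the probability of each block equally among its pairs with $o=\min\{c,c'\}$.

### 3.2 Optimality for Maximization

**Theorem 1:** Let $X_0$ be given by the construction for maximization.

(a) $X_0$ is admissible.

(b) $E_X(o)\le E_{X_0}(o)$ for every admissible $X$.

(c) Under every admissible $X$ that attains equality in (b), the overlap has the same distribution as under $X_0$, and hence the same variance.

**Proof:** (a) Permuting the units within each of $\mathcal C$, $\mathcal D$ and $\mathcal B$ preserves $c$, $c'$ and $o$, so it preserves $X_0$. Any two first samples with the same $c$ are related by such a permutation, and are therefore equally likely. By Proposition 1, the $p(c)\binom Nn$ samples with this value of $c$ have total probability $p(c)$. Each thus has probability $1/\binom Nn$. The same reasoning applies to $s'$.

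(b), (c) Let $X$ be admissible and let $1\le t\le C$. The event $\{c\ge t,\ c'\ge t\}$ is a corner of the table. By (1), Proposition 1 and step 2, in that order,

$$\Pr\nolimits_X(o\ge t)\ \le\ \Pr\nolimits_X(c\ge t,\ c'\ge t)\ \le\ \Pr\nolimits_{X_0}(c\ge t,\ c'\ge t)\ =\ \Pr\nolimits_{X_0}(o\ge t). \tag{2}$$

Summing over $t$ gives (b). If the sums are equal, then equality holds in (2) for every $t$, which gives (c). ■

### 3.3 Application

Write $F(a)=\sum_{c\ge a}p(c)$ and $G(b)=\sum_{c'\ge b}q(c')$. By (2) and Proposition 1, every maximizing density satisfies

$$\Pr(o\ge t)=\min\{F(t),G(t)\},\qquad 1\le t\le C .$$

The optimal mean and its variance can therefore be found without constructing the table.

**Example 1:** As in MRS, take $N=6$, $n=3$, $N'=5$, $n'=4$ and $C=3$. At $t=1,2,3$, the values of $F$ are $19/20,\ 10/20,\ 1/20$, and those of $G$ are $1,\ 1,\ 8/20$. The maximum expected overlap is $(19+10+1)/20=1.5$. The second moment is $(19+3\cdot10+5\cdot1)/20=2.7$, so the variance is $0.45$. ■

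## 4. MINIMIZING THE EXPECTED OVERLAP

### 4.1 Optimality for Minimization

Let $\rho=\max\{0,\ c+c'-C\}$ denote the lower bound in (1).

**Construction for minimization (MRS).** In this section, $X_0$ is defined as follows.

1. Order the rows by *increasing* $c$ and the columns by decreasing $c'$, and assign the block probabilities by the NWCR.
2. Share the probability of each block equally among its pairs with $o=\rho$.

**Theorem 2:** Let $X_0$ be given by the construction for minimization.

(a) $X_0$ is admissible.

(b) $E_X(o)\ge E_{X_0}(o)$ for every admissible $X$.

(c) $V_X(o)\ge V_{X_0}(o)$ for every admissible $X$ that attains equality in (b).

**Proof:** (a) The proof of Theorem 1(a) applies unchanged.

(b), (c) For $1\le a,b\le C$, the event $\{c<a,\ c'\ge b\}$ is now a corner. Since $\Pr_X(c'\ge b)$ is the same for all admissible $X$, Proposition 1 shows that $X_0$ minimizes every one of the probabilities

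$$H_X(a,b)=\Pr\nolimits_X(c\ge a,\ c'\ge b)=\Pr\nolimits_X(c'\ge b)-\Pr\nolimits_X(c<a,\ c'\ge b).$$

Consider the integer points $(a,b)$ with $1\le a\le c$ and $1\le b\le c'$. For $k\ge1$, those on the line $a+b=C+k$ are given by $C+k-c'\le a\le c$, so there are $\max\{0,\rho-k+1\}$ of them. Thus $\rho$ points lie on the line $a+b=C+1$, and a triangle of $\rho+(\rho-1)+\dots+1$ points lies on or above it. Taking expectations and using $o\ge\rho\ge0$, we obtain

$$E_X(o)\ \ge\sum_{a+b=C+1}H_X(a,b),\qquad E_X\!\left[\frac{o(o+1)}2\right]\ \ge\sum_{a+b\ge C+1}H_X(a,b), \tag{3}$$

where $1\le a,b\le C$ in both sums.

Under $X_0$ we have $o=\rho$, so both inequalities are equalities, and every term on the right is minimal. Hence $X_0$ minimizes both $E_X(o)$ and $E_X[o(o+1)]$. The first statement is (b). The second gives (c), because $V_X(o)=E_X[o(o+1)]-\mu-\mu^2$ for every $X$ with $E_X(o)=\mu$. ■

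**Remark 1:** The same count shows that $X_0$ minimizes $E_X[f(o)]$ over admissible $X$ for every nondecreasing convex $f$ on $\{0,\dots,C\}$. Indeed,

$$f(\rho)=f(0)+\sum_{k=1}^C w_k\max\{0,\rho-k+1\},$$

where $w_1=f(1)-f(0)\ge0$ and $w_k=f(k)-2f(k-1)+f(k-2)\ge0$ for $k\ge2$. So $E_X[f(o)]\ge f(0)+\sum_{a+b>C}w_{a+b-C}\,H_X(a,b)$, with equality and minimal terms under $X_0$. ■

### 4.2 Application

Proposition 1 gives $H_{X_0}(a,b)=\max\{0,\ F(a)+G(b)-1\}$. Substituting this in (3) yields the optimal mean and variance.

**Example 2:** In the setting of Example 1, the values of $H_{X_0}$ on the line $a+b=4$ are $7/20,\ 10/20,\ 1/20$. The only nonzero value above the line is $H_{X_0}(3,2)=1/20$. Hence the minimum expected overlap is $0.9$, and $V_{X_0}(o)=1.9-0.9-0.81=0.19$.

Table 1 shows the NWCR solution beside another solution of (TP).

**Table 1.** Block probabilities, multiplied by 20

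| $c$ | NWCR, $c'=3$ | NWCR, $c'=2$ | Other, $c'=3$ | Other, $c'=2$ |
|---|---|---|---|---|
| 0 | 1 | 0 | 1 | 0 |
| 1 | 7 | 2 | 0 | 9 |
| 2 | 0 | 9 | 6 | 3 |
| 3 | 0 | 1 | 1 | 0 |

Applying step 2 to the second solution gives an admissible density, by the proof of (a). Its expected overlap is also $0.9$, but the variance is $0.99$. So minimizing densities, unlike maximizing ones, can differ in variance. ■

## 5. COMPARISON WITH OTHER PROOFS

Table 2 sets the argument beside that of MRS. It refers to the 2005 working paper; we have not examined the proofs in the 2003 and 2006 versions.

**Table 2.** Ingredients of the two proofs

| Claim | MRS | This article |
|---|---|---|
| Part (a) of both theorems | Binomial counts of the optimal pairs, in two cases | Symmetry |
| Optimality property of the NWCR | Iterative decomposition into elementary difference matrices (Proposition 2, Appendix) | Each cell uses up its row or column |
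| Theorem 1(b) | Inductive test for supermodularity (Proposition 3) and its verification (Lemma 1) | Sum of (2) |
| Theorem 1(c) | The decomposition again, and a further induction (Lemma A.1) | Equality in (2) |
| Theorem 2(b), (c) | Submodularity of $\rho$, in three cases, and of $\rho^2$ | The count (3) |

One can also shorten the proof of MRS by quoting the general theorem that the NWCR is optimal for supermodular objectives (Hoffman (1963); see also Tchen (1980)). That route leaves the main step to the quoted theorem, whose proof uses either an exchange argument or Proposition 1 followed by a double summation by parts. It must then verify supermodularity or submodularity for each objective, including those needed for the variance.

The present proof keeps only Proposition 1 from that route. Relations (2) and (3) are what summation by parts reduces to for overlaps, and we obtained them by inspection. The signs that supermodularity would supply need no checking, because every coefficient is 0 or 1. The variance statements come from the same two relations as the statements about the mean.

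## REFERENCES

Cambanis, S., Simons, G., and Stout, W. (1976), "Inequalities for $Ek(X,Y)$ when the marginals are fixed," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 285-294.

Causey, B.D., Cox, L.H., and Ernst, L.R. (1985), "Applications of transportation theory to statistical problems," *Journal of the American Statistical Association*, 80, 903-909.

Ernst, L.R. (1999), "The maximization and minimization of sample overlap problems: a half century of results," *Bulletin of the International Statistical Institute, Proceedings*, Tome LVII, Book 2, 293-296.

Fréchet, M. (1951), "Sur les tableaux de corrélation dont les marges sont données," *Annales de l'Université de Lyon*, Sect. A, 14, 53-77.

Hoeffding, W. (1940), "Maßstabinvariante Korrelationstheorie," *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin*, 5, 179-233.

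Hoffman, A.J. (1963), "On simple linear programming problems," *Convexity*, Proceedings of Symposia in Pure Mathematics, 7, Providence: American Mathematical Society, pp. 317-327.

Hoffman, A.J. (1985), "On greedy algorithms that succeed," *Surveys in Combinatorics*, ed. I. Anderson, Cambridge University Press, pp. 97-112.

Keyfitz, N. (1951), "Sampling with probabilities proportional to size: adjustment for changes in the probabilities," *Journal of the American Statistical Association*, 46, 105-109.

Lorentz, G.G. (1953), "An inequality for rearrangements," *American Mathematical Monthly*, 60, 176-179.

Mach, L., Reiss, P.T., and Şchiopu-Kratina, I. (2005), "The use of the transportation problem in co-ordinating the selection of samples for business surveys," Working Paper HSMD-2005-006E, Methodology Branch, Statistics Canada.

Mach, L., Reiss, P.T., and Şchiopu-Kratina, I. (2006), "Optimizing the expected overlap of survey samples via the northwest corner rule," *Journal of the American Statistical Association*, 101, 1671-1679.

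Raj, D. (1956), "On the method of overlapping maps in sample surveys," *Sankhyā*, 17, 89-98.

Reiss, P.T., Şchiopu-Kratina, I., and Mach, L. (2003), "The use of the transportation problem in coordinating the selection of samples for business surveys," *Proceedings of the Survey Methods Section*, Statistical Society of Canada, 147-152.

Tchen, A.H. (1980), "Inequalities for distributions with given marginals," *Annals of Probability*, 8, 814-827.
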